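# On the Norms for Which the Distance to Ill-Posedness of a Conic Linear System Can Be Estimated Efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund and Vera showed that the distance to ill-posedness $\rho(d)$ of a feasible system $Ax=b$, $x\in C_X$, can be estimated by solving one convex problem for each vertex of the unit ball of the $m$-dimensional range space. We prove three converses. They assume a nonuniform exponential time hypothesis and treat the cone as part of the input. First, for every polynomial-time computable norm, $\rho(d)$ has a fully polynomial approximation scheme if and only if the unit ball is within a factor $1+\varepsilon$ of a polytope with $\mathrm{poly}(m/\varepsilon)$ vertices. Here cones are given by separation programs; polyhedral cones suffice if the norm has a small linear programming description. Second, for every absolute norm, the infimum of the constant factors attainable in quasi-polynomial time on polyhedral cones equals the infimum of the factors to which quasi-polynomially many vertices approximate the unit ball. Third, a symmetric norm admits a constant-factor estimate in polynomial time on polyhedral cones if and only if it is within a constant factor of the $L_1$ norm.

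## 1. Introduction

Consider the conic linear system

$$P(d):\qquad \text{find } x \text{ such that } Ax=b,\ x\in C_X, \tag{1}$$

where $C_X$ is a closed convex cone in $X=\mathbb R^n$, the operator $A$ maps $X$ to $Y=\mathbb R^m$, and $d=(A,b)$. For a feasible system, the distance to ill-posedness $\rho(d)$ is the infimum of the sizes of the changes in $d$ that destroy feasibility. Together with the condition number $C(d)=\|d\|/\rho(d)$, it controls the sensitivity of solutions and the running time of many algorithms (Renegar 1994, 1995).

How hard it is to estimate $\rho(d)$ depends on the norm on $Y$. Freund and Vera (2003) gave efficient algorithms for the $L_1$ norm and observed that the $L_2$ norm leads to a hard problem of Freund and Orlin (1985). In their §6.2 they extended the positive result to any norm whose unit ball has a short list of vertices. They concluded that estimation is not much harder than solving (1), provided that the norms are suitably chosen.

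This leaves the question of which norms are suitable. An efficient estimator might exist for reasons unrelated to vertices, such as smoothness of the unit ball or a small extended formulation. For instance, the Euclidean ball needs exponentially many vertices, yet for a system of linear equations its distance to ill-posedness is a singular value. We show, in three settings, that when the cone is part of the input a short list of vertices is the only possible reason.

Earlier lower bounds are usually stated for the closely related problem of maximizing the dual norm over a convex set, and they concern particular norms. For $L_p$ norms over polytopes, NP-hardness is due to Mangasarian and Shiau (1986) and Bodlaender et al. (1990). Hardness within every constant factor is due to Brieden (2002), and parameterized hardness to Knauer et al. (2015). Bhattiprolu (2026) obtains almost polynomial factors for the Euclidean norm over sections of the $L_1$ ball. These reductions rely on the formula for the norm, which is not available for an arbitrary unit ball.

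When the convex set is a black box, the connection with vertex counts is classical, because the queried points must span an approximating polytope (Bárány and Füredi 1987, Brieden et al. 2001). That argument says nothing about an algorithm that reads a description of the set. The closest classification that we know of is that of Bhattiprolu et al. (2021), which concerns the different problem of maximizing a quadratic form over a fixed unit ball.

The paper is organized as follows. Section 2 fixes notation. Section 3 describes the computational model and summarizes the results. Section 4 expresses $\rho(d)$ as an inradius and records the vertex method. Section 5 states and proves the three theorems, and Section 6 discusses their limits.

## 2. Notation

The space $X$ carries the Euclidean norm $|\cdot|$, and $E$ denotes the Euclidean unit ball of $\mathbb R^m$. For each $m$ we are given a norm $\|\cdot\|$ on $Y=\mathbb R^m$, with unit ball $B=B_m$ and dual norm $\|y\|_*=\max_{v\in B}y^Tv$. As usual, $\|d\|=\max\{\|A\|,\|b\|\}$. We write $[q]=\{1,\dots,q\}$, and $\log$ is to base 2. *Quasi-polynomial* in $m$ means at most $\exp((\log m)^{O(1)})$.

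**Definition 2.1.** For $\alpha\ge1$, the *vertex number* of $B$ is

$$N(B,\alpha)=\min\{|V|:\ V\subset B\subset\alpha\operatorname{conv}V\}.$$

A norm is *absolute* if it is invariant under sign changes of the coordinates. It is *symmetric* if it is also invariant under permutations. Both properties pass to the dual, and an absolute norm is monotone in the absolute values of the coordinates. For such a norm we put

$$\|y\|_{*,k}=\max_{|T|\le k}\|y_T\|_*,\qquad s_k(B)=\max_{y\ne0}\frac{\|y\|_*}{\|y\|_{*,k}},$$

where $y_T$ agrees with $y$ on $T$ and vanishes elsewhere.

Absolute norms are scaled so that $\|e_j\|=1$, and hence $\|e_j\|_*=1$, for every $j$. In §5.1, where the norm is arbitrary, we assume instead that

$$m^{-1}E\subset B\subset E. \tag{2}$$

By John's theorem this is only a choice of coordinates. Under either convention, $m^{-1}E\subset B\subset mE$.

A *polyhedral description* of a set is a representation $\{x: Fx+Gu\ge f\text{ for some }u\}$ with rational data. We use three standard constructions, each of which takes polynomial time on such descriptions: the cone over a polytope, the polar of a polytope, and the convex hull of a list of polytopes (Balas 1998).

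## 3. The model of computation and the main results

Throughout, $P(d)$ is feasible, $\rho(d)>0$, and $C_X$ is pointed with nonempty interior. A number $\hat\rho$ is an *$\alpha$-estimate* if $\hat\rho/\alpha\le\rho(d)\le\hat\rho$. An instance consists of rational data $d$ and a description of $C_X$ of one of two kinds.

- In a *polyhedral instance*, $C_X$ has a polyhedral description.
- In a *programmed instance*, $C_X$ is given by the text of a program that solves its weak separation problem (Grötschel et al. 1988) within a polynomial clock. An estimator is called efficient on these instances if it is efficient for each fixed degree of the clock.

The size $\sigma$ of an instance is its encoding length, padded so that $\sigma\ge\ln(C(d)/\tau)$. Here $\tau$ is the largest radius of a ball in $C_X$ whose center is a unit vector. Estimators may therefore depend logarithmically on conditioning, as those of Freund and Vera do.

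An arbitrary sequence of norms has no finite description. We therefore measure running time by circuit size, which allows a separate precomputation for each dimension. Our lower bounds use the corresponding nonuniform version of the exponential time hypothesis (Impagliazzo et al. 2001).

**Hypothesis H.** *There is $\gamma>0$ such that, for all large $\ell$, every circuit deciding satisfiability of 3-CNF formulas with $\ell$ clauses has size at least $2^{\gamma\ell}$.*

Our reductions are randomized. Repeating them and fixing the coins gives deterministic circuits, at the cost of a factor polynomial in $\ell$ (Adleman 1978).

**The main results.** Under Hypothesis H we prove the following.

- *Arbitrary norms* (Theorem 5.1). For a polynomial-time computable norm, $(1+\varepsilon)$-estimates on programmed instances can be computed in size $\mathrm{poly}(\sigma/\varepsilon)$ if and only if $N(B_m,1+\varepsilon)\le\mathrm{poly}(m/\varepsilon)$. If $B_m$ has a polyhedral description of polynomial size, the same holds for polyhedral instances.
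- *Absolute norms* (Theorem 5.2). On polyhedral instances, the infimum of the constant factors attainable in quasi-polynomial size is
$$\inf\{\alpha:\ N(B_m,\alpha)\text{ is quasi-polynomial in }m\}.$$
- *Symmetric norms* (Theorem 5.3). On polyhedral instances, some constant factor is attainable in polynomial size if and only if the norm is within a constant factor of $L_1$.

## 4. The distance to ill-posedness as an inradius

For a compact convex set $H\subset Y$ containing the origin, let $r(H)=\max\{r\ge0: rB\subset H\}$. Put

$$\mathcal H_d=\{b\theta-Ax:\ \theta\ge0,\ x\in C_X,\ \theta+|x|\le1\}.$$

**Theorem 4.1** (Renegar 1995; see Freund and Vera 2003, Theorem 4.1). *If $P(d)$ is feasible, then $\rho(d)=r(\mathcal H_d)$.*

The positive half of each of our theorems is the method of Freund and Vera, applied to an approximating polytope.

**Proposition 4.1.** *For $\varepsilon\in(0,1)$, a $(1+\varepsilon)\alpha$-estimate can be computed, on instances of either kind, by a circuit of size $N(B,\alpha)\cdot\mathrm{poly}(\sigma,\log(\alpha/\varepsilon))$.*

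*Proof.* Let $V$ attain $N(B,\alpha)$. For nonzero $v\in V$ put $\theta(v)=\max\{\theta:\theta v\in\mathcal H_d\}$, and let $\hat\rho$ be the least of these numbers. Since $V\subset B$, we have $\rho(d)\le\hat\rho$. By convexity, $(\hat\rho/\alpha)B\subset\hat\rho\operatorname{conv}V\subset\mathcal H_d$. Thus $\hat\rho$ is an $\alpha$-estimate.

The set $\mathcal H_d$ lies between $\rho(d)B$ and $\|d\|B$. It is a linear image of a body that has a weak separation routine and contains a ball of radius $\Omega(\tau)$. The ellipsoid method therefore finds each $\theta(v)$ to relative accuracy $\varepsilon/10$ within the stated bound (Grötschel et al. 1988, Chapter 4). Polynomially many digits of each $v$ suffice. □

In the other direction, every inradius problem is an instance of (1).

**Lemma 4.1.** *Let $(3m)^{-1}E\subset H\subset mE$, and let $\delta\in(0,1)$ be rational. From a polyhedral description of $H$, or a separation program for it, one can construct in polynomial time an instance of the same kind with*

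$$r(H)/(1+\delta)\le\rho(d)\le r(H).$$

*Proof.* Take

$$C_X=\{(x,s):\ s\ge0,\ x\in(\delta s/m)H\},\qquad A(x,s)=-(m/\delta)x,\qquad b=0.$$

The system is feasible. On $C_X$ we have $s\le|(x,s)|\le(1+\delta)s$, so $H/(1+\delta)\subset\mathcal H_d\subset H$. Both $C(d)$ and $1/\tau$ are at most $\mathrm{poly}(m/\delta)$. □

For $K\subset[-1,1]^m$, possibly empty, let

$$R(K)=\max\Big\{1,\ \sup_{y\in K}\|y\|_*\Big\}.$$

**Corollary 4.1.** *Let the norm be absolute, and let $K\subset[-1,1]^m$ have a polyhedral description. If $R_1>(1+\delta)\alpha R_0$, then one $\alpha$-estimate on a polyhedral instance of polynomially related size distinguishes $R(K)\ge R_1$ from $R(K)\le R_0$.*

*Proof.* Let $H$ be the polar of $\operatorname{conv}(K\cup\{\pm e_1,\dots,\pm e_m\})$. It lies between the $L_1$ ball and the cube, and $r(H)=1/R(K)$. Apply Lemma 4.1. □

Two of the reductions use a standard regrouping of a formula. Let $t\ge2$ and $Q\ge8$, and let $\Phi$ have $t\lfloor\log_8Q\rfloor$ clauses. Split them into $t$ equal groups. The variables of one group have at most $Q$ assignments, which we number by labels in $[Q]$. Labels for two groups are *compatible* if each names an assignment satisfying its group and the two assignments agree on common variables. Then $\Phi$ is satisfiable if and only if there are pairwise compatible labels $z_1,\dots,z_t$.

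## 5. On the norms that admit efficient estimates of $\rho(d)$

### 5.1. Arbitrary norms and estimates of high accuracy

**Theorem 5.1.** *Assume Hypothesis H, and let the balls $B_m$ satisfy (2). Consider either of the following settings.*

*(a) The balls have polyhedral descriptions of size $\mathrm{poly}(m)$, and instances are polyhedral.*

*(b) Given $\mathrm{poly}(m)$ bits of advice, the norm of a rational vector can be evaluated to $L$ digits in time polynomial in $L$ and the input length, and instances are programmed.*

*Then $(1+\varepsilon)$-estimates of $\rho(d)$ can be computed by circuits of size $\mathrm{poly}(\sigma/\varepsilon)$ if and only if $N(B_m,1+\varepsilon)\le\mathrm{poly}(m/\varepsilon)$, where $\varepsilon$ ranges over $(0,1)$.*

The reduction does not locate any vertex of $B$. It uses random slabs to attach $t$ labels to every point of $Y$, and takes the convex hull of the parts of $B$ where two labels conflict. Polynomially many convex pieces describe this hull. If the formula is unsatisfiable, the pieces cover $B$. If it is satisfiable and $B$ has many well-separated extreme points, one of these receives the labels of a solution and is left out.

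We need the omitted point to be at an inverse-polynomial distance from the hull. The first lemma provides this, by a quantitative form of the farthest-point argument behind Straszewicz's theorem.

**Lemma 5.1.** *Let $\lambda=\varepsilon/(4m)$. There is a set $V\subset B$ with $|V|\ge N(B,1+\varepsilon)$ whose points are at mutual Euclidean distance at least $\lambda$. Moreover, for each $v\in V$ there is a vector $w$ with $0<w^Tv\le2$ and*

$$w^Tx\le w^Tv-\lambda|x-v|^2\qquad\text{for all }x\in B. \tag{3}$$

*Proof.* For $|y|=1$, let $v(y)$ maximize $y^Tx+\lambda|x|^2$ over $B$. Expanding $|x|^2$ about $v=v(y)$ gives (3) with $w=y+2\lambda v$. Since $0<|w|\le2$ and $v$ maximizes $w$ over $B$, we have $0<w^Tv\le2$.

Let $V$ be a maximal subset of $\{v(y):|y|=1\}$ with mutual distances at least $\lambda$. We have $y^Tv(y)\ge\|y\|_*-\lambda$ and $\|y\|_*\ge1/m$. Hence

$$\max_{v\in V}y^Tv\ge\|y\|_*-2\lambda\ge(1-\varepsilon/2)\|y\|_*.$$

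Comparing support functions gives $B\subset(1+\varepsilon)\operatorname{conv}V$. □

Fix $t$ and $Q$, and put $\omega=\lambda/(2m)$. For each $i\in[t]$, choose independently a uniform vector $g_i\in[Q]^m$ and a uniform shift $\theta_i\in\{0,1/2\}$. The *slabs of family $i$* are the sets

$$\{x:\ a\le g_i^Tx/\omega+\theta_i<a+1\},\qquad a\in\mathbb Z.$$

Give each slab that meets $E$ an independent uniform label in $[Q]$. Call $x$ *central* in family $i$ if the fractional part of $g_i^Tx/\omega+\theta_i$ lies in $[1/4,3/4]$.

**Lemma 5.2.** *Suppose $|V|\ge Q^t$, and fix $z_1,\dots,z_t\in[Q]$. With probability at least $8^{-t}/2$, some $v\in V$ is, for every $i$, central in family $i$ and in a slab labelled $z_i$.*

*Proof.* Let $\mathcal E_i(v)$ be the event that this holds for $i$ and $v$. At least one of the two shifts makes $v$ central, so

$$1/(2Q)\le\Pr\mathcal E_i(v)\le1/Q.$$

Distinct $v,v'\in V$ differ by at least $\lambda/m=2\omega$ in some coordinate. Given the other entries of $g_i$, at most one value of the corresponding entry makes $|g_i^T(v-v')|<\omega$. Thus $v$ and $v'$ share a slab with probability at most $1/Q$, and

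$$\Pr[\mathcal E_i(v)\cap\mathcal E_i(v')]\le2/Q^2.$$

Let $Z$ count the points for which all $t$ events hold. The families are independent, so

$$\mathbb EZ\ge|V|(2Q)^{-t},\qquad \mathbb EZ^2\le|V|Q^{-t}+2^t|V|^2Q^{-2t}\le2^{t+1}|V|^2Q^{-2t}.$$

The claim follows from $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$. □

*Proof of Theorem 5.1.* Sufficiency is Proposition 4.1. For necessity, assume that the estimators exist. We may take $1/\varepsilon$ to be an integer and $Q=m/\varepsilon$ to be large, since decreasing $\varepsilon$ does not decrease the vertex number. We show that $N(B,1+\varepsilon)<Q^t$ for a constant $t$ chosen below. Suppose not, and let $V$ be as in Lemma 5.1.

Let $\Phi$ have $\ell=t\lfloor\log_8Q\rfloor$ clauses. Regroup it as in §4 and choose the labelled slabs. For a labelled slab $S$ of family $i$, define

$$f_S(x)=\frac{\operatorname{dist}(g_i^Tx,\ g_i^TS)}{Qm}.$$

This function is a maximum of three affine functions, and it vanishes on $S$. It is 1-Lipschitz because $|g_i|\le Qm$. Since $S$ meets $E$, it satisfies $f_S(x)\le1+|x|$.

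For each pair $S,S'$ of slabs from different families with incompatible labels, put

$$P_{S,S'}=\Big\{x:\ \|x\|+\tfrac12\max\{f_S(x),f_{S'}(x)\}\le1\Big\}.$$

This convex set lies in $B$ and contains both $B/3$ and $B\cap S\cap S'$. Let $H$ be the convex hull of $B/3$ and all the sets $P_{S,S'}$.

Each family has $O(Qm/\omega)$ labelled slabs, so there are $t^2Q^{O(1)}$ pieces. In setting (a), $H$ has a polyhedral description of size $t^2Q^{O(1)}$. In setting (b), each piece has a weak membership routine and contains a known ball. This gives weak optimization over each piece, hence over $H$, and hence a weak separation program for $H$ (Grötschel et al. 1988, Chapter 4). None of the exponents depends on $t$.

Suppose $\Phi$ is unsatisfiable. Every point of $B$ then lies in two slabs with incompatible labels. Thus $H=B$ and $r(H)=1$.

Suppose $\Phi$ is satisfiable. Apply Lemma 5.2 to a pairwise compatible tuple, and assume that it yields a point $v$. Let $w$ be as in (3), and put $\mu=\omega/(8Qm)$. For any piece $P_{S,S'}$, one of the two slabs, say $S$, does not contain $v$. Centrality gives $f_S(v)\ge2\mu$. Let $x\in P_{S,S'}$.

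- If $|x-v|\ge\mu$, then (3) gives $w^Tx\le w^Tv-\lambda\mu^2$.
- If $|x-v|<\mu$, then $f_S(x)\ge\mu$. Hence $\|x\|\le1-\mu/2$ and $w^Tx\le(1-\mu/2)w^Tv$.

Put $\Delta=\lambda\mu^2/2$. In both cases $w^Tx\le(1-\Delta)w^Tv$. The same inequality holds on $B/3$, and therefore on $H$. Since $r(H)v\in H$, we get $r(H)\le1-\Delta$.

Now $1/\Delta\le Q^{O(1)}$. By Lemma 4.1 with $\delta=\Delta/4$, a $(1+\Delta/4)$-estimate distinguishes $r(H)=1$ from $r(H)\le1-\Delta$. Repeat the test $O(8^t)$ times and remove the randomness. When $Q$ is large in terms of $t$, this decides satisfiability by a circuit of size $Q^c$, where $c$ does not depend on $t$. For $t>4c/\gamma$ and large $Q$, we have $Q^c<2^{\gamma\ell}$, contrary to Hypothesis H. □

### 5.2. Absolute norms and estimates within a constant factor

Freund and Vera point out that a constant factor is enough for most uses of $\rho(d)$. For absolute norms we can identify the best such factor.

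**Theorem 5.2.** *Assume Hypothesis H. Let the norms be absolute, and let $\alpha\ge1$ be a constant. The following are equivalent.*

*(i) For every $\varepsilon>0$, circuits of size quasi-polynomial in $\sigma$ compute $(\alpha+\varepsilon)$-estimates on polyhedral instances.*

*(ii) For every $\varepsilon>0$, the number $N(B_m,\alpha+\varepsilon)$ is quasi-polynomial in $m$.*

*(iii) For every $\varepsilon>0$ there is $c$ such that $s_k(B_m)\le\alpha+\varepsilon$ for $k=\lceil(\log m)^c\rceil$ and all large $m$.*

No computability assumption on the norms is needed. The proof rests on the next lemma, whose proof is deferred to the end of this subsection. Its essential feature is that the number of exceptional coordinates grows only polylogarithmically with $m$. A bound such as $\eta m$ would be useless, because an absolute norm can nearly attain its value on a small fraction of the coordinates.

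**Lemma 5.3.** *For every $\eta>0$ there is $c$ with the following property. Given a large $m$ and a 3-CNF formula $\Phi$ with $\ell\le m$ clauses, a randomized algorithm constructs in time $\exp((\log m)^c)$ a polyhedral description of a set $K\subset[-1,1]^m$ such that:*

*(1) if $\Phi$ is satisfiable, then $K$ contains a point of $\{-1,1\}^m$;*

*(2) otherwise, with probability at least $0.9$, every point of $K$ has at most $(\ell\log m)^c$ coordinates of absolute value greater than $\eta$.*

*Proof of Theorem 5.2.* Assume (iii). For each $T$ of size $k$, take a $\delta$-net of $B\cap\mathbb R^T$ in the norm $\|\cdot\|$, with at most $(3/\delta)^k$ points. Let $V$ be the union of these nets, so that $|V|\le(3m/\delta)^k$. Because the norm is absolute, the maximum of $y^Tv$ over $B\cap\mathbb R^T$ is $\|y_T\|_*$. Hence

$$\max_{v\in V}y^Tv\ge(1-\delta)\|y\|_{*,k}\ge(1-\delta)\|y\|_*/s_k(B).$$

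This gives (ii). Proposition 4.1 shows that (ii) implies (i).

Assume (i), and fix $\varepsilon\in(0,1)$. Choose rational constants $\delta,\eta>0$ such that

$$\alpha+\varepsilon/2>(1+\delta)(\alpha+\varepsilon/4)\big(1+\eta(\alpha+1)\big). \tag{4}$$

Let $c$ be given by Lemma 5.3. Let $\ell\le m$ and $k=\lceil(\ell\log m)^c\rceil$, and suppose that $s_k(B_m)>\alpha+\varepsilon$.

There is then $u\ge0$ with $\|u\|_{*,k}\le1$ and $\|u\|_*=\alpha+\varepsilon$. Its entries are at most 1. Round them down to multiples of $m^{-2}$. For large $m$ we retain

$$\|u\|_{*,k}\le1,\qquad\alpha+\varepsilon/2\le\|u\|_*\le\alpha+1.$$

This vector is built into the circuit.

Given $\Phi$, construct $K$ by Lemma 5.3 and put $K'=\operatorname{diag}(u)K$. If $\Phi$ is satisfiable, then $K'$ contains a copy of $u$ with some signs changed, so $R(K')\ge\alpha+\varepsilon/2$. In case (2) of the lemma, split each point into its exceptional coordinates and the rest. Monotonicity gives

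$$R(K')\le1+\eta\|u\|_*\le1+\eta(\alpha+1).$$

By (4) and Corollary 4.1, an $(\alpha+\varepsilon/4)$-estimate distinguishes the two cases.

We obtain a circuit for satisfiability of size $\exp((\log m)^{c'})$, with $c'$ independent of $\ell$. For $\ell=\lceil(\log m)^{c'+1}\rceil$ and large $m$, this contradicts Hypothesis H. The corresponding $k$ is polylogarithmic in $m$, which proves (iii). □

For Lemma 5.3 we use label cover. An instance is a bipartite graph with a left alphabet, a right alphabet $\Sigma$, and a map $\pi_e$ from the left alphabet to $\Sigma$ for each edge $e$. A labelling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end.

**Fact** (Moshkovitz and Raz 2010). *For any $\delta\in(0,1)$, which may depend on $\ell$, a 3-CNF formula with $\ell$ clauses reduces to a label cover instance with $(\ell/\delta)^{O(1)}$ edges, left alphabet of size $\exp(\delta^{-O(1)})$, and $|\Sigma|\le\delta^{-O(1)}$. The reduction takes time polynomial in these bounds. If the formula is satisfiable, all edges can be satisfied. Otherwise no labelling satisfies more than a fraction $\delta$ of them.*

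Each coordinate of $K$ will be the majority of a collection of random signs attached to the labels. The linear constraints see only a few moments of the sum of these signs. In the unsatisfiable case those moments are nearly Gaussian, which forces the majority to be nearly unbiased. Local distributions of the kind used below go back to Sherali and Adams (1990). Controlling a majority through a few moments is familiar from pseudorandomness (Diakonikolas et al. 2010).

*Proof of Lemma 5.3.*

**Parameters.** Put $\operatorname{sgn}0=1$. There are an integer $\kappa\ge2$ and a number $\zeta>0$, depending only on $\eta$, with the following property. Any random variable $Z$ whose first $\kappa$ moments are within $\zeta$ of the standard normal moments satisfies

$$|\mathbb E\operatorname{sgn}Z|\le\eta. \tag{5}$$

Otherwise a sequence of counterexamples would converge in distribution to the normal law, by the method of moments, and their expected signs would tend to zero.

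Put $p=2\log m$. Choose $\delta$ with $1/\delta=O((\log m)^\kappa)$ such that

$$2(2\kappa p)^{\kappa/2}\sqrt\delta\le\zeta/3. \tag{6}$$

Apply the Fact, and let $D$ be the number of edges. By repeating every edge equally often, we may assume that $D$ is large. Specifically, for independent uniform signs $\epsilon_e$, we assume that the first $\kappa$ moments of $D^{-1/2}\sum_e\epsilon_e$ are within $\zeta/3$ of the normal moments.

For $i\le\kappa$, use $\epsilon_e^2=1$ to write

$$\Big(\sum_e\epsilon_e\Big)^i=\sum_{|I|\le\kappa}c_{i,I}\prod_{e\in I}\epsilon_e .$$

The integer $c_{i,I}$ depends only on $i$ and $|I|$. By Parseval's identity,

$$D^{-i}\sum_Ic_{i,I}^2=\mathbb E\Big(D^{-1/2}\sum_e\epsilon_e\Big)^{2i}\le(2\kappa)^\kappa. \tag{7}$$

**The polytope.** The first group of variables consists of the following probability distributions.

- For each left vertex, a distribution on the left alphabet.
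- For each edge $e$, a distribution $x_e$ on $\Sigma$. It equals the image under $\pi_e$ of the distribution at the left end of $e$. Edges with the same right end have the same $x_e$.
- For each set $I$ of at most $\kappa$ edges, a distribution $x_I$ on $\Sigma^I$ with marginals $x_e$, $e\in I$.

Let $\mathcal X$ be the set of feasible vectors $x=(x_I)$. It lies in $[0,1]^M$, where

$$M\le(D|\Sigma|+1)^\kappa=(\ell\log m)^{O(1)}.$$

Now choose independent uniform signs $a_j(e,v)$ for $j\in[m]$, edges $e$, and $v\in\Sigma$. Define the linear functions

$$L_{j,i}(x)=\sum_{|I|\le\kappa}c_{i,I}\sum_{v\in\Sigma^I}x_I(v)\prod_{e\in I}a_j(e,v_e).$$

For each $j$, add a probability distribution $\nu_j$ on $\{-D,\dots,D\}$ and impose

$$\sum_s\nu_j(s)s^i=L_{j,i}(x)\quad(1\le i\le\kappa),\qquad y_j=\sum_s\nu_j(s)\operatorname{sgn}s. \tag{8}$$

Let $K$ be the set of feasible $y$. The description has the required size.

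**The satisfiable case.** Take the point masses given by a labelling that satisfies all edges, and let $v_e$ be the label at the right end of $e$. Let $\nu_j$ be the point mass at $\sum_ea_j(e,v_e)$. Then (8) holds and $y\in\{-1,1\}^m$.

**The unsatisfiable case.** Fix $x\in\mathcal X$. Label all vertices independently according to their distributions. Edge $e$ is satisfied with probability $|x_e|^2$, so

$$D^{-1}\sum_e|x_e|^2\le\delta. \tag{9}$$

Regard $D^{-i/2}L_{j,i}(x)$ as a polynomial in the signs $a_j$. Its constant term is the $i$th moment of $D^{-1/2}\sum_e\epsilon_e$. Let $F_{j,i}(x)$ be the sum of the other terms. Distinct pairs $(I,v)$ give distinct monomials, so

$$\mathbb EF_{j,i}(x)^2=D^{-i}\sum_{I\ne\emptyset}c_{i,I}^2|x_I|^2.$$

Taking a marginal cannot decrease the Euclidean norm of a distribution. Thus $|x_I|^2\le|I|^{-1}\sum_{e\in I}|x_e|^2$. By the symmetry of the coefficients, (7) and (9) give

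$$\mathbb EF_{j,i}(x)^2\le(2\kappa)^\kappa\delta.$$

The hypercontractive inequality (O'Donnell 2014, Theorem 9.21) states that a polynomial $F$ of degree at most $\kappa$ in independent signs satisfies $\|F\|_{L_p}\le(p-1)^{\kappa/2}\|F\|_{L_2}$ for $p\ge2$. By (6) and Markov's inequality,

$$\Pr[\,|F_{j,i}(x)|>\zeta/3\,]\le2^{-p}=m^{-2}.$$

Call $j$ *bad for $x$* if this event occurs for some $i\le\kappa$. Different indices are bad independently, each with probability at most $1/(2m)$. Hence at least $k$ indices are bad with probability at most $\binom mk(2m)^{-k}\le2^{-k}$.

It remains to treat all $x$ at once. By (7), each $F_{j,i}$ is $(2\kappa)^\kappa M$-Lipschitz in the maximum norm, whatever the signs. The set $\mathcal X$ does not depend on the signs. It therefore has a fixed subset of $\exp(O(M\log M))$ points such that every $x\in\mathcal X$ has a representative $x'$ in the subset with

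$$|F_{j,i}(x)-F_{j,i}(x')|\le\zeta/3\quad\text{for all }j,i.$$

For some $k=O(M\log M)$, with probability at least $0.9$ no representative has $k$ bad indices.

Assume this event, and consider any feasible $(x,\nu,y)$. If $j$ is not bad for the representative of $x$, then by (8) the first $\kappa$ moments of $s/\sqrt D$ under $\nu_j$ are within $\zeta$ of the normal moments. By (5), $|y_j|\le\eta$. Since $k=(\ell\log m)^{O(1)}$, this proves (2). □

### 5.3. Symmetric norms and polynomial time

For a symmetric norm, put $\varphi(k)=\|e_1+\dots+e_k\|_*$. Then

$$\|v\|\le\|v\|_1\le\varphi(m)\|v\|,$$

and both constants are best possible.

**Theorem 5.3.** *Assume Hypothesis H, and let the norms be symmetric. Circuits of polynomial size compute $\alpha$-estimates on polyhedral instances for some constant $\alpha$ if and only if $\varphi(m)$ is bounded as $m\to\infty$.*

Thus, among symmetric norms, the choice made by Freund and Vera is the only suitable one up to constant factors. The theorem applies however slowly $\varphi(m)$ grows.

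Theorem 5.2 compares $\varphi(m)$ with $\varphi$ at a polylogarithmic argument. The next lemma covers the remaining range.

**Lemma 5.4.** *Fix $c\ge1$ and $t\ge2$, let $m$ be large, and put $D=\lceil(\log m)^c\rceil$. Given $\Phi$ with $t\lfloor\log_8m\rfloor$ clauses, a randomized algorithm constructs a polyhedral description of a set $K\subset[0,1]^m$ such that:*

*(1) if $\Phi$ is satisfiable, then $K$ contains a 0–1 vector with $D$ ones;*

*(2) otherwise, with probability at least $0.9$, the coordinates exceeding $1/D$ of any point of $K$ have sum at most $12t^3$.*

*The running time is $m^{O(1)}$, with an exponent independent of $c$ and $t$.*

*Proof of Theorem 5.3.* If $\varphi(m)$ is bounded, apply Proposition 4.1 with $V=\{\pm e_1,\dots,\pm e_m\}$.

Conversely, suppose that the estimator exists. Apply Theorem 5.2(iii) to the all-ones vector. For some $D=\lceil(\log m)^c\rceil$ and all large $m$,

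$$\varphi(m)\le(\alpha+1)\varphi(D)\le(\alpha+1)D. \tag{10}$$

In case (1) of Lemma 5.4, $R(K)\ge\varphi(D)$. In case (2),

$$R(K)\le12t^3+\varphi(m)/D\le12t^3+\alpha+1.$$

Suppose $\varphi(D)>2\alpha(12t^3+\alpha+1)$. Corollary 4.1 then gives a circuit of size $m^{c'}$ that decides satisfiability for $t\lfloor\log_8m\rfloor$ clauses, with $c'$ independent of $t$. Fix $t>4c'/\gamma$. Hypothesis H rules this out for all large $m$. Hence $\varphi(D)$ is bounded, and by (10) so is $\varphi(m)$. □

*Proof of Lemma 5.4.* Regroup $\Phi$ as in §4, with labels in $[m]$. Put $q=\lfloor m^{1/(2t)}\rfloor$, and choose independent uniformly random functions $h_1,\dots,h_D:[m]\to[q]$.

**Few collisions.** With probability at least $0.9$,

$$\sum_{p=1}^D\big(|Z|-|h_p(Z)|\big)\le6t|Z|\qquad\text{for all }Z\subset[m]\text{ with }|Z|\le D^3. \tag{11}$$

This is the usual estimate for random lossless expanders. Fix $Z$ of size $u$, and reveal its $Du$ hash values in order. Each repeats an earlier value of the same function with conditional probability at most $u/q$. The probability of at least $6tu$ repeats is therefore at most

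$$(Du^2/q)^{6tu}\le(D^7/q)^{6tu}\le m^{-2u}.$$

Summing over the at most $m^u$ sets of each size proves the claim.

**The polytope.** The variables are the following probability distributions.

- For each $i\in[t]$, a distribution $\mu_i$ on $[m]$.
- For each $p\in[D]$, a distribution $x_p$ on $[q]^t$.
- For each $p$ and each $i<i'$, a distribution on triples $(v,z,z')$ with marginals $x_p,\mu_i,\mu_{i'}$. It is supported on triples for which $z,z'$ are compatible labels of groups $i,i'$, with $h_p(z)=v_i$ and $h_p(z')=v_{i'}$.

Let $K$ consist of the feasible vectors $(x_p(v))_{p,v}$, padded with zeros. This is possible because $Dq^t\le m$. There are $O(t^2m^3)$ variables. A pairwise compatible tuple gives a solution made of point masses, which proves (1).

**A counting estimate.** Assume (11). Let $\mu$ be a distribution on $[m]$, and order the labels by nonincreasing mass. Let $S_1,\dots,S_D\subset[q]$ have at most $D$ elements each. Call $z$ *shadowed at $p$* if $h_p(z)\in S_p$ and an earlier label has the same value under $h_p$. Let $\beta(z)$ be the number of such $p$. We claim that

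$$\sum_z\mu(z)\beta(z)\le12t+1. \tag{12}$$

By (11), the sum of $\beta$ over the first $u$ labels is at most $6tu$ for every $u\le D^3$. Summation by parts shows that the first $D^3$ labels contribute at most $6t$ times their total mass. Later labels with $\beta(z)\le12t$ contribute at most $12t$ times theirs.

Now let $Z$ be any set of at most $D^3$ labels with $\beta(z)>12t$. Then

$$12t|Z|\le\sum_p|\{z\in Z:h_p(z)\in S_p\}|\le\sum_p\big(|S_p|+|Z|-|h_p(Z)|\big)\le D^2+6t|Z|.$$

Hence $|Z|\le D^2<D^3$, so there are at most $D^2$ such labels altogether. Each one beyond the first $D^3$ labels has mass at most $D^{-3}$ and has $\beta(z)\le D$. Together they contribute at most 1. This proves (12).

**The unsatisfiable case.** Take a feasible solution and put $W_p=\{v:x_p(v)>1/D\}$, so that $|W_p|\le D$. For group $i$, define shadowing using $\mu_i$ and the sets $S_p=\{v_i:v\in W_p\}$.

Given $v\in W_p$, let $\hat z_i$ be the first label, in the order of group $i$, with $h_p(\hat z_i)=v_i$. It exists because $x_p(v)>0$. Since $\Phi$ is unsatisfiable, some pair $\hat z_i,\hat z_{i'}$ is incompatible. In the distribution for $(p,i,i')$, every triple $(v,z,z')$ of positive mass then has $z\ne\hat z_i$ or $z'\ne\hat z_{i'}$. So $z$ or $z'$ is shadowed at $p$.

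Assign each $v\in W_p$ to one such pair and sum over the pairs. This gives

$$x_p(W_p)\le(t-1)\sum_{i=1}^t\mu_i\{z:\ z\text{ is shadowed at }p\text{ in group }i\}.$$

Summing over $p$ and using (12),

$$\sum_px_p(W_p)\le t(t-1)(12t+1)\le12t^3.\qquad\square$$

## 6. Examples, extensions, and limitations

**6.1. Examples.** Every real number greater than 1 occurs as a threshold in Theorem 5.2. Take the $L_p$ norm with $p=1+a/\ln m$, where $a>0$ is fixed. Then $s_k(B_m)=(m/k)^{1-1/p}$, which tends to $e^a$ for polylogarithmic $k$. The factor $e^a$ obtained by passing to the $L_1$ norm is therefore optimal under Hypothesis H.

Without permutation symmetry, tractable norms can be far from $L_1$. Split the coordinates into blocks of size about $\log m$, and add up the Euclidean norms of the blocks. Taking a net in each block shows that $N(B_m,1+\varepsilon)\le m^{O(\log(2/\varepsilon))}$. Every fixed accuracy is then attainable in polynomial size. A single block already requires $m^{\Omega(\log(1/\varepsilon))}$ vertices for small $\varepsilon$, so Theorem 5.1(b) rules out a fully polynomial scheme.

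**6.2. Other conic representations.** The body $H$ of §5.1 is assembled from linear inequalities and polynomially many copies of the cone $\{(v,s):\|v\|\le s\}$. If that cone has a second-order or semidefinite representation of polynomial size, so do the cones in the reduction. The necessity of a polynomial vertex number then holds for instances of that form.

**6.3. What is not covered.** Our lower bounds place the formula in the description of the cone. They do not address a fixed family such as the nonnegative orthants.

For constant factors, the classification is incomplete in two respects. For absolute norms it is at the quasi-polynomial scale, and we reach the polynomial scale only for symmetric norms. For norms that are not absolute, we classify fully polynomial schemes but not constant-factor estimates. Whether a constant-factor estimator of polynomial size forces a polynomial vertex number for every norm remains open.

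**6.4. Practical considerations.** A general-purpose conic solver accepts the cone as part of its input. In each of the three settings above, such a solver can offer the stated guarantee only for norms that the vertex method already handles. A small linear programming description of the unit ball is not enough. For other norms, a guarantee must allow a factor that grows with the dimension, relax the required accuracy, or use special structure in the instances.

## References

Adleman, L. 1978. Two theorems on random polynomial time. *Proc. 19th IEEE Sympos. Foundations Comput. Sci.* 75–83.

Balas, E. 1998. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Appl. Math.* **89** 3–44.

Bárány, I., Z. Füredi. 1987. Computing the volume is difficult. *Discrete Comput. Geom.* **2** 319–326.

Bhattiprolu, V. 2026. Inapproximability of $\ell_1\to\ell_2$ subspace distortion. arXiv:2611.22531.

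Bhattiprolu, V., E. Lee, A. Naor. 2021. A framework for quadratic form maximization over convex sets through nonconvex relaxations. *Proc. 53rd ACM Sympos. Theory Comput.*

Bodlaender, H. L., P. Gritzmann, V. Klee, J. van Leeuwen. 1990. Computational complexity of norm-maximization. *Combinatorica* **10** 203–225.

Brieden, A. 2002. Geometric optimization problems likely not contained in APX. *Discrete Comput. Geom.* **28** 201–209.

Brieden, A., P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. 2001. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* **48** 63–105.

Diakonikolas, I., P. Gopalan, R. Jaiswal, R. A. Servedio, E. Viola. 2010. Bounded independence fools halfspaces. *SIAM J. Comput.* **39** 3441–3462.

Freund, R. M., J. B. Orlin. 1985. On the complexity of four polyhedral set containment problems. *Math. Programming* **33**.

Freund, R. M., J. R. Vera. 2003. On the complexity of computing estimates of condition measures of a conic linear system. *Math. Oper. Res.* **28** 625–648.

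Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin.

Impagliazzo, R., R. Paturi, F. Zane. 2001. Which problems have strongly exponential complexity? *J. Comput. System Sci.* **63** 512–530.

Knauer, C., S. König, D. Werner. 2015. Fixed-parameter complexity and approximability of norm maximization. *Discrete Comput. Geom.* **53** 276–295.

Mangasarian, O. L., T.-H. Shiau. 1986. A variable-complexity norm maximization problem. *SIAM J. Algebraic Discrete Methods* **7** 455–461.

Moshkovitz, D., R. Raz. 2010. Two-query PCP with subconstant error. *J. ACM* **57**(5), Article 29.

O'Donnell, R. 2014. *Analysis of Boolean Functions.* Cambridge University Press, Cambridge.

Renegar, J. 1994. Some perturbation theory for linear programming. *Math. Programming* **65** 73–91.

Renegar, J. 1995. Linear programming, complexity theory, and elementary functional analysis. *Math. Programming* **70** 279–351.

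Sherali, H. D., W. P. Adams. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* **3** 411–430.
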